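Claude

*Autonomous unpublished manuscript*

Research Article

# A Dimension-Free Bisection Method for Monotone Complementarity Problems with a Diagonal Nonlinearity

We study complementarity problems for $F(u)=Au+\Phi(u)+q$, where $A$ and $q$ are known and $\Phi$ is a diagonal nondecreasing map that can only be evaluated. Suppose that $A$ is positive semidefinite, not necessarily symmetric, and that a box containing a solution is known. We give a method that reduces the gap on this box to a fraction $\varepsilon$ of the size of the nonlinear term. It uses $O(\log(1/\varepsilon))$ evaluations of $\Phi$ and $O(\log(1/\varepsilon))$ linear complementarity subproblems. These counts do not depend on the dimension, on $A$, or on any smoothness of $\Phi$, although the cost of a subproblem does depend on the dimension. The number of evaluations is optimal up to a constant factor among deterministic methods. The method also reduces separable Lipschitz convex minimization over a polytope to $O(\log(1/\varepsilon))$ linear programs. For continuous $\Phi$, its iterates converge linearly for all $H_+$-matrices and, with a grid refined according to the handicap, for all $P$-matrices.

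## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem studied here is to find $u\in\mathbb R^n$ with

$$u\ge0,\qquad F(u):=Au+\Phi(u)+q\ge0,\qquad u^TF(u)=0. \tag{1}$$

The source term is diagonal, $\Phi(u)=(\Phi_1(u_1),\dots,\Phi_n(u_n))^T$, and every $\Phi_i$ is nondecreasing. One *evaluation* of $\Phi$ returns the vector $\Phi(u)$ at one chosen vector $u$.

Such problems arise from free boundary problems with reaction terms and from equilibrium models with separable costs [1]. Modulus-based matrix splitting methods [2, 3], surveyed in [4], have been extended to (1) by Xia and Li [5] and by Xie and Xu [6], among others. A step of these methods evaluates $\Phi$ once and otherwise works with the known linear data. The $H_+$-matrix theorem of [6] requires $\langle M\rangle-|N|-D$ to be an $M$-matrix, where $A=M-N$ and $D$ bounds the derivative of $\Phi$. It therefore covers only small nonlinearities. Xie and Xu also found that their iteration counts on two examples hardly changed with $n$, and they suggested that the counts may be independent of the dimension.

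This raises a question about the problem class itself: how many evaluations of $\Phi$ are needed? For $n=1$, bisection needs a logarithmic number, however steep $\Phi$ is. For $n>1$, the scalar searches are coupled through $A$, and an error in one component can mislead all the others.

The available bounds depend on the dimension or are not logarithmic.

- First-order methods have dimension-free bounds, but these are polynomial in $1/\varepsilon$ or in a condition number [7].
- Tabulating each component in advance costs a power of $1/\varepsilon$ [8].
- Interior-point bounds grow like a power of $n$ and require smoothness conditions [9]. Active-set iteration counts can grow under mesh refinement even when $\Phi=0$ [10].
- For separable convex minimization, Hochbaum and Shanthikumar [11] use logarithmically many linear programs. Their number of breakpoints per variable is proportional to $n$ times the largest subdeterminant of the constraint matrix. They measure accuracy in the solution rather than in the objective.
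- The closest result is that of Dong, Jiang, Lee, Padmanabhan and Ye [12] on decomposable convex minimization. For scalar components it uses about $n\log(1/\varepsilon)$ scalar queries, up to logarithmic factors, and makes them one after another.

We show that $n$ coupled searches cost only a constant multiple of one bisection. Let $B=\prod_i[0,R_i]$ with $R_i>0$, let $K\subseteq B$ be nonempty, closed and convex, and consider the variational inequality

$$u\in K,\qquad (v-u)^TF(u)\ge0\quad\text{for all }v\in K. \tag{2}$$

Problem (1) with a known bound on a solution corresponds to $K=B$. Define

$$\operatorname{gap}(u)=\sup_{v\in K}(u-v)^TF(v),\qquad \Delta=\sum_{i=1}^nR_i\bigl(\Phi_i(R_i)-\Phi_i(0)\bigr). \tag{3}$$

Our main result, Theorem 2, applies to every positive semidefinite $A$. It produces $\bar u\in K$ with

$$\operatorname{gap}(\bar u)\le2^{-N}\Delta$$

from at most $679N$ evaluations of $\Phi$ and $N$ affine subproblems. We know of no earlier bound that is both independent of $n$ and linear in $\log(1/\varepsilon)$, even for symmetric $A$. The accuracy is relative to $\Delta$, so an absolute tolerance brings in $\log\Delta$. The method is not a splitting iteration, and we make no claim about the iteration count of the method of [6].

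The method replaces each $\Phi_i$ by a staircase on a geometrically graded grid. Such grids are used by Chen, Peng and Wang [13], within the iterative refinement framework of [14]. For a black box, a fresh grid at every step would cost a second logarithmic factor, and their descent argument needs an objective function. Two devices overcome these obstacles. First, rounding to the nearest dyadic number lets the grid move with a bounded number of new points, on the principle behind the Gray code. Second, the staircase is delayed toward the previous multiplier, in the spirit of proximal multiplier methods [15]. The delay yields a scalar inequality that can be summed over the components.

Section 2 constructs the method and counts its cost. Section 3 proves the convergence theorems. Section 4 discusses the test problems of [6] and proves two lower bounds.

## 2. Staircase Bisection Method

We write $t_\pm=\max(\pm t,0)$, and $\mathbf 1$ for the vector of ones. A matrix is *positive semidefinite* if $x^TAx\ge0$ for all $x$; symmetry is not assumed. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An $H_+$-matrix has a positive diagonal and a nonsingular comparison matrix with $\langle A\rangle^{-1}\ge0$. A $P$-matrix is characterized by

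$$c(A):=\min_{\|x\|_\infty=1}\max_i x_i(Ax)_i>0 .$$

Two standard facts will be used [1]. A variational inequality with a continuous map on a nonempty compact convex set has a solution. If the map is also monotone, its solutions are exactly the points of $K$ with zero gap.

Every solution of (1) in $B$ solves (2) with $K=B$. Conversely, let $A$ be positive semidefinite, let (1) have a solution with $u_i^*<R_i$ for all $i$, and let $u$ solve (2) with $K=B$. The terms $(u_i-u_i^*)F_i(u)$ are nonpositive, while their sum is at least $(u-u^*)^TF(u^*)\ge0$. Hence $F_i(u)=0$ whenever $u_i=R_i$, so $u$ solves (1).

We first treat one component and omit its index. Every nondecreasing function $\phi:[0,R]\to\mathbb R$ is extended by the constants $\phi(0)$ on the left and $\phi(R)$ on the right. A pair $(v,y)$ is a *graph point* of $\phi$ if $v\in[0,R]$ and $\phi(v-)\le y\le\phi(v+)$. In particular, $(v,\phi(v))$ is a graph point. For every graph point and every real $s$,

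$$\phi(s)>y\ \Rightarrow\ s\ge v,\qquad \phi(s)<y\ \Rightarrow\ s\le v. \tag{4}$$

Fix an integer $p\ge4$ and put $\theta=2^{-p}$. For a center $c\in[0,R]$ and a radius $r\in(0,R]$, define

$$\delta(s)=\theta\,(|s-c|+r). \tag{5}$$

The numbers $h=R,R/2,R/4,\dots$ are called *levels*. Let $[c]_h$ be the integer multiple of $h$ nearest to $c$, with ties rounded up. The patch of level $h$ and the grid are

$$P_h(c)=\{[c]_h+j\theta h:\ j\in\mathbb Z,\ |j|\le3/\theta\},\qquad S(c,r)=\bigcup_{h>r/2}P_h(c). \tag{6}$$

**Lemma 1.** *For every $s\in[0,R]$, each of the intervals $[s-2\delta(s),s-\delta(s)]$ and $[s+\delta(s),s+2\delta(s)]$ contains a point of $S(c,r)$.*

*Proof.* Let $\rho=|s-c|+r\le2R$, and let $h$ be the largest level not exceeding $\rho$. Then $\rho\le2h$ and $h>r/2$. Every point of the two intervals is within

$$2\theta\rho+|s-c|+h/2\le h/4+2h+h/2<3h$$

of $[c]_h$. Both intervals have length $\theta\rho\ge\theta h$, so both meet $P_h(c)$. $\square$

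The grid grows as $r$ decreases. The next lemma shows that it can still be moved any distance at bounded cost.

**Lemma 2.** *Let $c'\in[0,R]$ and $r'=\theta(|c'-c|+r)$. Then $0<r'\le R$, and $S(c',r')\setminus S(c,r)$ has at most*

$$m_p:=(p+3)(6\cdot2^p+1)$$

*points.*

*Proof.* Put $\rho=|c'-c|+r$, so that $0<r'=\theta\rho\le2\theta R\le R$. A patch has $6\cdot2^p+1$ points. At most $p+2$ levels lie in $(r'/2,2\rho]$, because the endpoints have ratio $2^{p+2}$.

A level $h>2\rho$ occurs in both grids. Its patch can change only if the closed interval between $c$ and $c'$ contains an odd multiple of $h/2$. Suppose this happens for two levels $h_1>h_2>2\rho$. An odd multiple of $h_1/2$ is an even multiple of $h_2/2$. The interval then contains two distinct multiples of $h_2/2$, although its length is less than $\rho<h_2/2$. This is impossible, so at most one such patch changes. In total at most $p+3$ patches are new. $\square$

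For $s\in[0,R]$, let $a(s)$ be the largest grid point not exceeding $s-\delta(s)$, and let $b(s)$ be the smallest grid point not below $s+\delta(s)$. Given a number $z$, define the *staircase*

$$\hat\phi(s)=\operatorname{median}\bigl\{\phi(a(s)),\ z,\ \phi(b(s))\bigr\}. \tag{7}$$

Both functions $s\pm\delta(s)$ are increasing. Hence $\hat\phi$ is a nondecreasing step function with values in $[\phi(0),\phi(R)]$. It uses $\phi$ only on the grid.

**Lemma 3.** *Let $(u,w)$ be a graph point of $\hat\phi$, and let $\delta=\delta(u)$. Then*

*(i) $\phi(u-2\delta)\le w\le\phi(u+2\delta)$;*

*(ii) $w>z$ implies $w\le\phi(u-\delta)$, and $w<z$ implies $w\ge\phi(u+\delta)$.*

*Proof.* Choose $s_j\in[0,R]$ with $s_j\to u$ and $w\le\hat\phi(s_j)$: take $s_j\downarrow u$ if $u<R$, and $s_j=R$ otherwise. The grid is finite, so we may assume that $a(s_j)=a$ and $b(s_j)=b$ are constant. Lemma 1 and the continuity of (5) give $a\le u-\delta$ and $b\le u+2\delta$. Thus $w\le\phi(b)\le\phi(u+2\delta)$.

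If $w>z$, the median in (7) at $s_j$ exceeds $z$ and therefore equals $\phi(a)$. Hence $w\le\phi(a)\le\phi(u-\delta)$. The lower bounds follow in the same way by approaching $u$ from the left. $\square$

**Method 1** (staircase bisection). Set $u^0=0$, $w^0=\Phi(0)$ and $r_i^0=R_i$. For $k=1,2,\dots$, do the following.

(i) For each $i$, obtain the missing values of $\Phi_i$ on $S(u_i^{k-1},r_i^{k-1})$. Form the staircase $\hat\Phi_i^k$ with $(c,z,r)=(u_i^{k-1},w_i^{k-1},r_i^{k-1})$.

(ii) Find $u^k\in K$ and $w^k\in\mathbb R^n$ such that each $(u_i^k,w_i^k)$ is a graph point of $\hat\Phi_i^k$ and

$$(v-u^k)^T(Au^k+q+w^k)\ge0\qquad\text{for all }v\in K. \tag{8}$$

(iii) Set $r_i^k=\theta\bigl(|u_i^k-u_i^{k-1}|+r_i^{k-1}\bigr)$.

Any solution may be chosen in (ii).

**Theorem 1.** *Method 1 is well defined for every matrix $A$. Each step needs at most $m_p$ evaluations of $\Phi$, all at points of $B$, and $m_4=679$. Part (ii) of step $k$ reduces to an affine variational inequality with $O(p2^pnk)$ unknowns. For $K=B$, this is a linear complementarity problem with two-sided bounds.*

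*Proof.* The first grid is a single patch, and it contains $0$. After that, Lemma 2 gives each component a list of at most $m_p$ new points per step. Replace points outside $[0,R_i]$ by the nearest endpoint, and pad the lists to equal length. The $j$th points of all the lists form one vector of $B$, so $m_p$ evaluations suffice.

Since $r_i^{k-1}\ge\theta^{k-1}R_i$, a grid at step $k$ has at most $pk$ patches. Hence $\hat\Phi_i^k$ has $O(p2^pk)$ steps, say of lengths $\ell_{ij}$ and heights $g_{ij}$. Introduce unknowns $\zeta_{ij}\in[0,\ell_{ij}]$ and put $(E\zeta)_i=\sum_j\zeta_{ij}$. The variational inequality for the affine map

$$\zeta\mapsto E^T(AE\zeta+q)+g$$

on the compact convex set $\{0\le\zeta\le\ell,\ E\zeta\in K\}$ has a solution $\zeta$. Let $u^k=E\zeta$.

Put $\hat f(v)=\sum_i\int_0^{v_i}\hat\Phi_i^k$. The heights are nondecreasing, so for $v\in B$,

$$\hat f(v)=\min\{g^T\zeta':\ 0\le\zeta'\le\ell,\ E\zeta'=v\}.$$

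Consequently $u^k$ minimizes $(Au^k+q)^Tv+\hat f(v)$ over $v\in K$. The convex function $\hat f$ is finite on $\mathbb R^n$, so the optimality condition supplies $w^k\in\partial\hat f(u^k)$ satisfying (8). The inclusion says exactly that each $(u_i^k,w_i^k)$ is a graph point. $\square$

The matrix $E^TAE$ of the subproblem is positive semidefinite whenever $A$ is.

## 3. Convergence Theory

The analysis rests on one scalar inequality. It holds for every point on the staircase, regardless of how the other components led to that point. Put $\theta'=\theta/(1-2\theta)$.

**Lemma 4.** *Let $(u,w)$ be a graph point of the staircase (7), and let $(v,y)$ be any graph point of $\phi$. Define*

$$\Psi=(|c-v|+r)\,|z-y|,\qquad \Psi'=(|u-v|+\delta(u))\,|w-y|,\qquad t=(u-v)(w-y).$$

*Then*

$$\Psi'\le2t+7\theta'\Psi,\qquad t_-\le2\theta'\Psi. \tag{9}$$

*Proof.* If $w=y$, then $\Psi'=t=0$. We treat $w>y$; the case $w<y$ uses the other halves of (4) and Lemma 3. Write $e=u-v$ and $\delta=\delta(u)$. Since $y<w\le\phi(u+2\delta)$, (4) gives $e\ge-2\delta$.

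If $e\ge\delta$, then $t\ge0$ and $\Psi'=(e+\delta)(w-y)\le2t$. This proves (9).

Now let $-2\delta\le e<\delta$. We must have $w\le z$. Otherwise Lemma 3(ii) would give $y<w\le\phi(u-\delta)$, and (4) would give $e\ge\delta$. Therefore $w-y\le|z-y|$. Also

$$\delta\le\theta(|e|+|c-v|+r)\le2\theta\delta+\theta(|c-v|+r),$$

so $\delta\le\theta'(|c-v|+r)$. Multiplying these two bounds gives $\delta(w-y)\le\theta'\Psi$. Hence

$$t\ge-2\delta(w-y)\ge-2\theta'\Psi,$$

and

$$\Psi'-2t=(|e|+\delta-2e)(w-y)\le7\delta(w-y)\le7\theta'\Psi.\qquad\square$$

Fix a graph point $(v_i,y_i)$ of each $\Phi_i$, and set

$$\Psi_i^k=(|u_i^k-v_i|+r_i^k)\,|w_i^k-y_i|,\qquad t_i^k=(u_i^k-v_i)(w_i^k-y_i).$$

By part (iii) of Method 1, Lemma 4 gives, for all $k\ge1$,

$$\Psi_i^k\le2t_i^k+7\theta'\Psi_i^{k-1},\qquad (t_i^k)_-\le2\theta'\Psi_i^{k-1}. \tag{10}$$

The initial values satisfy

$$\Psi_i^0\le2R_i\bigl(y_i-\Phi_i(0)\bigr). \tag{11}$$

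Let $\operatorname{res}(u)=u-\Pi_K(u-F(u))$, where $\Pi_K$ is the Euclidean projection. This is the analogue for (2) of the residual $\min(u,F(u))$ of (1).

**Theorem 2.** *Let $A$ be positive semidefinite, let every $\Phi_i:[0,R_i]\to\mathbb R$ be nondecreasing, and let $K\subseteq B$ be nonempty, closed and convex. Run $N\ge1$ steps of Method 1 with $p=4$, and put*

$$\bar u=\sum_{k=1}^N\lambda_ku^k,\qquad\lambda_k=\frac{2^{k-1}}{2^N-1}.$$

*This takes at most $679N$ evaluations of $\Phi$, and the following hold.*

*(a) $\operatorname{gap}(\bar u)\le2^{-N}\Delta$.*

*(b) If $F$ is Lipschitz on $K$ with constant $L\ge1$ in the Euclidean norm, then $\|\operatorname{res}(\bar u)\|_2^2\le2^{2-N}L\Delta$.*

*(c) If $A$ is symmetric and $f(u)=\frac12u^TAu+q^Tu+\sum_i\int_0^{u_i}\Phi_i$, then*

$$f(\bar u)-\min_Kf\le(N+2)\,2^{-N}\Delta.$$

*Proof.* Put $\gamma=2^{-N}\Delta$, $\bar w=\sum_k\lambda_kw^k$, and

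$$C=\sum_k\lambda_k(u^k-\bar u)^T(w^k-\bar w).$$

Take any $s\in B$ and apply (10) with the graph points $(s_i,\Phi_i(s_i))$. For $p=4$ we have $7\theta'=1/2$, so

$$2^k\Psi_i^k-2^{k-1}\Psi_i^{k-1}\le2^{k+1}t_i^k .$$

Sum over $k$ and $i$, use $\Psi_i^N\ge0$ and (11), and divide by $4(2^N-1)$. This gives

$$(\bar u-s)^T(\bar w-\Phi(s))+C=\sum_{k}\lambda_k\sum_it_i^k\ge-\frac{\Delta}{2(2^N-1)}\ge-\gamma .$$

Averaging (8) gives, for every $v\in K$,

$$(\bar u-v)^T(A\bar u+q+\bar w)+\sum_k\lambda_k(u^k-\bar u)^TA(u^k-\bar u)+C\le0 .$$

The middle term is nonnegative. Eliminating $C$, we obtain

$$(\bar u-v)^T(A\bar u+q+\bar w)+(\bar u-s)^T(\Phi(s)-\bar w)\le\gamma\qquad(v\in K,\ s\in B). \tag{12}$$

(a) Take $s=v$ in (12) and use $(\bar u-v)^TAv\le(\bar u-v)^TA\bar u$.

(b) Let $d=\operatorname{res}(\bar u)$. The projection inequality gives $d^TF(\bar u)\ge\|d\|_2^2$. The point $v=\bar u-d/(2L)$ lies in $K$. By (a) and the Lipschitz bound,

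$$\gamma\ge\frac{d^TF(v)}{2L}\ge\frac{\|d\|_2^2}{4L}.$$

(c) Let $v\in K$ and $d=\bar u-v$. For $0<\sigma\le1$ put $\omega(\sigma)=d^T(\Phi(\bar u-\sigma d)-\bar w)$. Convexity of the quadratic part gives

$$f(\bar u)-f(v)\le d^T(A\bar u+q+\bar w)+\int_0^1\omega(\sigma)\,d\sigma .$$

The first term is at most $\gamma$, by (12) with $s=\bar u$. Applying (12) with $\bar u$ in place of $v$ and with $s=\bar u-\sigma d$ gives $\omega(\sigma)\le\gamma/\sigma$. Also $\omega(\sigma)\le\Delta$, because $|d_i|\le R_i$ and $\bar w_i\in[\Phi_i(0),\Phi_i(R_i)]$. Splitting the integral at $\sigma=2^{-N}$ bounds it by $\gamma(1+N\ln2)$. $\square$

The subproblems need not be solved exactly. If (8) holds with $-\eta_k$ on the right, where $\eta_k\ge0$, the same proof gives (a) with $\sum_k\lambda_k\eta_k$ added.

In the minimization case, function values can replace derivatives.

**Corollary 1.** *Let $K\subseteq B$ be a nonempty polytope. Let each $f_i$ be convex on $[0,R_i]$, with a known Lipschitz constant $L_i$, and let $0<\varepsilon\le1/2$. Then $\sum_if_i(u_i)$ can be minimized over $K$ to within $\varepsilon\sum_iL_iR_i$ by solving $O(\log(1/\varepsilon))$ linear programs and using $O(\log(1/\varepsilon))$ values of each $f_i$. Each program has $O(n\log(1/\varepsilon))$ variables. All the constants are absolute.*

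*Proof.* Let $\Phi_i$ be the right derivative of $f_i$ on $(0,R_i)$, and put $\Phi_i(0)=-L_i$ and $\Phi_i(R_i)=L_i$. Extend $f_i$ linearly with these two slopes.

Halve the spacing of every patch, keeping its span. This at most doubles the count in Lemma 2, and each interval in Lemma 1 now contains two grid points. In (7), replace $\phi(a(s))$ by the slope of the chord of $f_i$ through $a(s)$ and the preceding grid point. Replace $\phi(b(s))$ by the slope of the chord through $b(s)$ and the following grid point.

These slopes are nondecreasing in $s$, and each lies between the values of $\Phi_i$ at the ends of its chord. The proof of Lemma 3 therefore still applies, and so do Lemma 4 and Theorem 2. With $A=0$ and $q=0$, the subproblem of Theorem 1 is a linear program, and $w^k$ is read from its dual solution. Now apply Theorem 2(c) with $\Delta=2\sum_iL_iR_i$. $\square$

On a box, positive semidefiniteness can be relaxed, and no averaging is needed. Suppose that weights $\pi_i\ge0$ and a number $\tau\ge1$ satisfy

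$$\sum_i\pi_i\bigl(x_i(Ax)_i\bigr)_-\le\tau\sum_i\pi_i\bigl(x_i(Ax)_i\bigr)_+\qquad\text{for all }x\in\mathbb R^n. \tag{13}$$

For $\pi=\mathbf 1$ and $\tau=1+4\kappa$, this defines the class $P_*(\kappa)$ of [16]. The least such $\kappa$ is called the handicap. The method does not need to know the weights.

**Theorem 3.** *Let $K=B$, let $u^*$ solve (2), and assume (13). Run Method 1 with $2^p\ge8\tau+8$, and put $e^k=u^k-u^*$. Then, for $k\ge1$,*

$$\sum_i\pi_i\bigl(e_i^k(Ae^k)_i\bigr)_+\le2^{1-k}\sum_i\pi_iR_i\bigl(\Phi_i(u_i^*)-\Phi_i(0)\bigr). \tag{14}$$

*For the least admissible $p$, a step costs $O(\tau\log(2\tau))$ evaluations of $\Phi$.*

*Proof.* Use the graph points $(u_i^*,\Phi_i(u_i^*))$, and put $s_i=e_i^k(Ae^k)_i$. On a box, (2) and (8) hold componentwise. Adding them gives $s_i+t_i^k\le0$. Hence $(t_i^k)_+\le(s_i)_-$ and $(s_i)_+\le(t_i^k)_-$. By (13),

$$\sum_i\pi_i(t_i^k)_+\le\tau\sum_i\pi_i(t_i^k)_- .$$

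With the second inequality of (10), this gives

$$\sum_i\pi_it_i^k\le2(\tau-1)\theta'\sum_i\pi_i\Psi_i^{k-1}.$$

Since $\theta'\le1/(8\tau+6)$, the first inequality of (10) now yields

$$\sum_i\pi_i\Psi_i^k\le(4\tau+3)\theta'\sum_i\pi_i\Psi_i^{k-1}\le\frac12\sum_i\pi_i\Psi_i^{k-1}.$$

Finally, $(s_i)_+\le|t_i^k|\le\Psi_i^k$, and (14) follows from (11). The cost is given by Theorem 1. $\square$

Every $P$-matrix satisfies (13) with $\pi=\mathbf 1$ and some finite $\tau$. Indeed, on the sphere $\|x\|_\infty=1$ the left sum is bounded and the right sum is at least $c(A)$. Thus Theorem 3 gives

$$c(A)\,\|u^k-u^*\|_\infty^2\le2^{1-k}\Delta .$$

For $H_+$-matrices, the setting of [6, Theorem 4], the value $p=4$ always suffices. The error bound is componentwise and involves $\Phi$ only through $\Phi(0)$.

**Theorem 4.** *Let $A$ be an $H_+$-matrix, and let every $\Phi_i$ be continuous and nondecreasing on $[0,\infty)$. Choose $\beta>\|q+\Phi(0)\|_\infty$ and put*

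$$x=\langle A\rangle^{-1}\mathbf 1,\qquad R_i=\beta x_i,\qquad \chi=\|A\|_\infty\|\langle A\rangle^{-1}\|_\infty .$$

*Then (1) has a unique solution $u^*$. Method 1 with $K=B$ and $p=4$ satisfies*

$$|u_j^k-u_j^*|\le\bigl(2^{3-k}\chi\bigr)^{1/2}R_j\qquad(1\le j\le n,\ k\ge1).$$

*Proof.* Let $u^*$ solve either (1) or the box problem (2). If $u_i^*>0$, then $F_i(u^*)\le0$, so

$$(\langle A\rangle u^*)_i\le(Au^*)_i\le-q_i-\Phi_i(0)<\beta .$$

If $u_i^*=0$, then $(\langle A\rangle u^*)_i\le0$. Hence $u_i^*<R_i$ for all $i$. The two problems therefore have the same solutions, and at least one exists. Considering the same two cases, and using $\|x\|_\infty=\|\langle A\rangle^{-1}\|_\infty$ and $\chi\ge1$, we get

$$\Phi_i(u_i^*)-\Phi_i(0)\le\|A\|_\infty\|u^*\|_\infty+\beta\le2\beta\chi . \tag{15}$$

For any vector $e$ we have $2|e_ie_l|/x_i\le e_l^2/x_l+e_i^2x_l/x_i^2$. With $\xi_l=e_l^2/x_l$, it follows that

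$$\frac{2e_i(Ae)_i}{x_i}\ge(\langle A\rangle\xi)_i+\frac{e_i^2}{x_i^2}(\langle A\rangle x)_i\ge(\langle A\rangle\xi)_i .$$

Fix $j$ and take $\pi_i=(\langle A\rangle^{-1})_{ji}/x_i$. Multiplying by $(\langle A\rangle^{-1})_{ji}\ge0$ and summing over $i$ gives

$$2\sum_i\pi_ie_i(Ae)_i\ge e_j^2/x_j\ge0 .$$

Thus (13) holds with $\tau=1$. Since $\sum_i\pi_iR_i=\beta x_j$, (14) and (15) give

$$(e_j^k)^2/x_j\le2^{3-k}\beta^2\chi\,x_j .$$

This is the stated bound. It holds for every solution $u^*$, so the solution is unique. $\square$

## 4. Test Problems and Lower Bounds

This section is analytic; we report no numerical experiments.

The two test problems of [6] use five-point matrices on a $t\times t$ grid, with $\Phi_i(s)=s/(1+s)$ and $\Phi_i(s)=\arctan s$. In both cases $\Phi_i'(0)=1$, so the hypothesis of [6, Theorem 4] would force $A-I$ to be an $M$-matrix. The smallest eigenvalues of the two matrices are

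$$4-4\cos\frac{\pi}{t+1}\qquad\text{and}\qquad4-2\sqrt3\cos\frac{\pi}{t+1}.$$

Both are below $1$ for all the tested sizes $t\ge10$, so that hypothesis fails. Both matrices are positive definite $M$-matrices. Theorems 2 and 4 therefore apply to them, with these sources or with any other continuous nondecreasing sources.

We next show that the order of the bound in Theorem 2(a) is optimal.

**Theorem 5.** *Let $n=1$, $A=0$, $q=-1/2$ and $K=[0,1]$. Suppose that a deterministic method uses at most $T$ evaluations and achieves $\operatorname{gap}(u)\le\varepsilon$ for every continuous nondecreasing $\Phi$ with $\Phi(0)=0$ and $\Phi(1)=1$. Then $T\ge\log_2(1/\varepsilon)-3$.*

*Proof.* This is the classical adversary argument for bisection. Keep an interval $[a,b]$, initially $[0,1]$, with $\Phi=0$ up to $a$ and $\Phi=1$ from $b$ on. Answer an interior query by $0$ or $1$ so as to keep the longer part. At the end, $b-a\ge2^{-T}$.

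Suppose that the output satisfies $u\le(a+b)/2$; the other case is symmetric. Put $v=b-(b-a)/4$, and let $\Phi$ rise linearly from $0$ to $1$ on $[v,b]$. This agrees with all the answers, and

$$\operatorname{gap}(u)\ge(v-u)/2\ge2^{-T-3}.\qquad\square$$

Neither structural hypothesis of Theorem 2 can simply be dropped. Without diagonality, minimizing a general convex function on a cube needs on the order of $n\log(1/\varepsilon)$ subgradients [17]. The next theorem shows that positive semidefiniteness cannot be replaced by the $H_+$-property in Theorem 2(b).

**Theorem 6.** *For every even $n\ge4$, there are a unit lower triangular matrix $A$ and a vector $q$, with entries of modulus at most $2n$, that have the following property. Let $K=[0,n^2]^n$. Any deterministic method that finds $u\in K$ with $\|\operatorname{res}(u)\|_\infty\le1/32$ for every diagonal nondecreasing $2$-Lipschitz $\Phi$ needs at least $n/4$ evaluations in the worst case.*

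Such a matrix is both an $H_+$-matrix and a $P$-matrix. For a positive semidefinite matrix with data of the same size, Theorem 2(b) needs only $O(\log n)$ evaluations. There is no conflict with Theorem 4, because $\chi$ is exponentially large in this example.

*Proof.* Put $m=n/2$ and $\eta=1/32$. For $1\le j\le m$, let

$$Z_j=[3mj-3m/2,\ 3mj+m/2].$$

For a table $\nu:\{1,\dots,m\}\to\{0,\dots,m\}$, let $\phi_\nu$ equal $mj+\nu(j)$ on $Z_j$. Let it be linear between consecutive intervals and constant beyond the first and the last. The gaps between the intervals have length $m$, so $\phi_\nu$ is nondecreasing and $2$-Lipschitz. Each of its values depends on at most two table entries. Write $\phi_0$ for the function given by the zero table.

Order the unknowns as $x_1,y_1,\dots,x_m,y_m$, and let the corresponding components of $F$ be

$$x_i+\phi_{\nu_i}(x_i)-b_i,\qquad y_i+\phi_0(y_i)-b_i,$$

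where $b_1=4m$ and $b_{i+1}=4m(y_i-x_i)$. This fixes $A$ and $q$. The unknown tables $\nu_i$ take values in $\{1,\dots,m\}$. Define $j_1=1$ and $j_{i+1}=\nu_i(j_i)$.

We claim that a residual of at most $\eta$ forces

$$|y_i-x_i-\nu_i(j_i)|\le2\eta\qquad(1\le i\le m). \tag{16}$$

Assume inductively that $|b_i-4mj_i|\le m/4$, which holds for $i=1$. The component of $F$ belonging to $x_i$ is negative when $x_i\le\eta$, since then $\phi_{\nu_i}(x_i)\le2m$. It is positive when $x_i\ge4m^2-\eta$, since then $\phi_{\nu_i}(x_i)\ge m^2$. Hence the projection in this component of the residual is inactive, and

$$|x_i+\phi_{\nu_i}(x_i)-b_i|\le\eta .$$

For every table $\nu$, the map $x\mapsto x+\phi_\nu(x)$ is strictly increasing, and its image of $Z_j$ contains $[4mj-m/2,\,4mj+m/2]$. Therefore $x_i\in Z_{j_i}$. The same argument applies to $y_i$. Subtracting the two approximate equations gives (16). This in turn gives $|b_{i+1}-4mj_{i+1}|\le8m\eta=m/4$, which completes the induction.

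Now let a method make $T<m/2$ evaluations. We assign table entries only when an answer depends on them. We maintain an index $i$, initially $1$, such that $j_i$ is determined and $\nu_i(j_i)$ is unassigned.

At each evaluation, first give the value $1$ to all needed unassigned entries other than $\nu_i(j_i)$. If $\nu_i(j_i)$ is also needed, give it a value $j$ for which $\nu_{i+1}(j)$ is unassigned, and increase $i$ by one. Such a $j$ exists because each table has at most $2T<m$ assigned entries.

At the end, $i\le T+1\le m$ and $\nu_i(j_i)$ is still free. The output cannot satisfy (16) for both of the values $1$ and $2$. $\square$

## 5. Conclusions

For a positive semidefinite matrix and a known box, a diagonal nondecreasing nonlinearity requires $\Theta(\log(1/\varepsilon))$ evaluations to reach gap $\varepsilon\Delta$ deterministically, with constants independent of the dimension. The nonlinear problem reduces to logarithmically many linear subproblems. For $H_+$-matrices and continuous $\Phi$, the same method converges linearly with no bound on the derivative of $\Phi$.

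The constant $679$ has not been optimized, and the practical efficiency of the method is untested. Two questions remain open. The first is the correct dependence on the handicap in Theorem 3. The second is whether a dimension-free logarithmic bound holds for block-diagonal monotone maps with blocks of bounded size, since Lemma 4 relies on the order of the real line.

## Data Availability

No data were generated or used.
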